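\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[ruled]{algorithm2e}
\usepackage{natbib}
\def\bb{\bm b}
\def\bx{\bm x}
\def\hb{\hat{\bm\beta}}
\def\bSig{\bm\Sigma}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\tr{^{\intercal}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]

\title{Matching the Pooled Analysis in Federated Logistic Regression: A Sharp Trade-off Between Rounds and Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated methods for multi-center studies are judged by how closely they reproduce the pooled analysis. For linear regression, one exchange of gradients and Hessians reproduces it exactly. We determine what is possible for logistic regression. Suppose that there are $p$ covariates and $N$ records, with $N$ polynomial in $p$, and that each site sends $B\ge p^2$ bits in each of $T$ rounds. The smallest achievable worst-case loss in log-likelihood, relative to the pooled fit, is $N(p^2/B)^T$, up to a polylogarithmic factor per round, until it reaches the sampling level $p$. The lower bound allows arbitrary messages and unlimited computation. Thus a one-round method must send nearly as many bits as the raw data contain, and messages of the size of a Hessian require order $\log p/\log\log p$ rounds. When $N=p^{1+a}$ and $B=p^{2+c}$, with $a/c$ not an integer, the optimal number of rounds is exactly $\lceil a/c\rceil$. The difficulty is caused by heterogeneous strata of very different sizes. Even for well-conditioned designs without large covariates, Hessian-sized messages require at least order $\log\log p$ rounds.
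\end{abstract}

\section{Introduction}
\subsection{Motivation}
Hospitals that cannot pool their records can still fit a common risk model by exchanging summaries. The usual benchmark is the estimator that they would compute if pooling were allowed. Each exchange may need approval and manual work at every institution, so a great deal of effort has gone into reaching this benchmark in one or a few rounds.

\citet{LCD} take this approach to build risk models for underrepresented populations. Their main algorithm transmits gradients and Hessians, and its error is the pooled rate plus a term that decreases with the number of rounds. The guarantee needs a good initial value and, within each population, the same outcome model at all sites. The authors point out that initialization is difficult when heterogeneous data are pooled, and they leave site-level differences in the outcome model for future work.

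One of their aims is to understand how the communication budget limits accuracy. An analysis of particular algorithms cannot settle this, because a better summary might exist. For linear regression, a summary of order $p^2$ numbers makes both iteration and initialization unnecessary, however heterogeneous the sites are. We ask whether logistic regression has anything similar, and, if it does not, how much is gained by each additional round or bit.

\subsection{Related Work}
Distributed Newton iterations for logistic regression go back at least to \citet{Wu12}. Surrogate likelihood methods reduce communication when one site resembles the others \citep{Wang17,Jordan19}. Lossless one-round methods exist for linear mixed models \citep{Luo22}. For nonlinear models, polynomial summaries and higher derivatives have been proposed \citep{Huggins17,Zhang26}. These works give upper bounds.

On the other hand, lower bounds for several rounds commonly restrict the form of the messages. \citet{AS15} impose a span condition and ask for multi-round bounds without such an assumption; restrictions of this kind remain in recent work \citep{Wang26}. \citet{ASS19} prove doubly logarithmic lower bounds for second-order oracles. Bounds for unrestricted messages are available for quadratic and linear problems \citep{AS15,Braverman16,Dagan19,Ghadiri24}. Such problems cannot explain the regime studied here, since they are solved in one round once Hessians may be sent.

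\citet{Munteanu18} show that the logistic loss has no small coreset in general, using nearly separable data. Our data sets have all fitted probabilities close to $1/2$, and we allow interaction. The closest trade-off in form is that of \citet{AKZ19}, who show that exact linear programming in the plane needs $N^{\Omega(1/T)}$ bits in $T$ rounds, for fixed $T$. Their problem is nonsmooth and asks for an exact solution. We know of no earlier multi-round lower bound for logistic regression that permits arbitrary messages larger than a Hessian.

\subsection{Contributions and main results}
Theorem \ref{thm-lower} gives a lower bound for every protocol and every polynomial budget of at least $p^2$ bits. Theorem \ref{thm-upper} shows that it is sharp up to polylogarithmic factors per round, which determines the optimal number of rounds (Corollary \ref{cor}). Theorem \ref{thm-cond} shows that a bounded number of Hessian-sized rounds is insufficient even for well-conditioned designs.

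The lower bounds are the main contribution. We construct data for which the pooled estimator evaluates a deep random network whose layers are held by different sites. The alternation of layers follows pointer chasing \citep{NW93} and the chain construction of \citet{AS15}. We also borrow the approximation of polynomials by a smooth activation \citep{Leshno93} and leave-one-out analysis \citep{ElKaroui13}. The new ingredients are a realization of the chain by logistic records at the optimal cost per layer, and an induction in which the information leaked about one layer is squared before it reaches the next.

\section{Method}
\subsection{Problem set-up and notation}
There are $N$ records $(\bx_i,y_i)\in\R^p\times\{0,1\}$, divided arbitrarily among $M$ sites. With $\psi(s)=\log(1+e^s)$, write
\[
L(\bb)=\sum_{i=1}^N\{\psi(\bx_i\tr\bb)-y_i\bx_i\tr\bb\},\qquad
\hb=\argmin_{\bb}L(\bb),\qquad \bSig=\sum_{i=1}^N\bx_i\bx_i\tr .
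\]
We call $\hb$ the pooled estimator, and we measure the distance from it by
\[
\cE(\bb)=L(\bb)-L(\hb).
\]
In the classical theory of a correctly specified model, the true coefficient has $\cE\approx p/2$. We therefore say that $\bb$ \emph{matches the pooled analysis} if $\cE(\bb)\le p$. This is much weaker than being lossless.

A \emph{$(T,B)$-protocol} has $T$ rounds. In each round, all sites simultaneously post messages of at most $B$ bits. A message may be any measurable function of the site's data, all earlier messages, and shared or private randomness. A leading site then computes $\hb_T$ from the messages and its own data. We write
\[
\kappa=B/p^2\ge1,\qquad \ell=\log p .
\]
A Hessian stored to polynomial precision corresponds to $\kappa\asymp\ell$.

Throughout, $A\ge3$ is a fixed integer, $N,B\le p^A$, and $p$ is large. The positive constants $c,C$ depend only on $A$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and $[d]=\{1,\dots,d\}$. Let $\bar\psi$ be the twice continuously differentiable function that equals $\psi$ on $[-1,1]$ and is quadratic on each side of this interval. Then $3/16\le\bar\psi''\le1/4$. Let $\bar L$ be $L$ with $\bar\psi$ in place of $\psi$, and let $\bar L^{(m)}$ be the contribution of site $m$.

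\subsection{The matching algorithm}
Algorithm \ref{alg} combines the surrogate likelihood of \citet{Wang17} and \citet{Jordan19} with leverage score sampling \citep{Drineas06}. At each site, let $(\pi_i)$ be the equal mixture of two distributions on its records: the uniform distribution, and the distribution proportional to the leverage scores of the local design. A site with only zero covariates is skipped.

\begin{algorithm}[H]
Set $\hb_0=\bm0$ and $n_0=\lfloor B/(Cp\ell)\rfloor$.\\
\For{$t=1,\dots,T$}{
Each site $m$ draws $n_0$ of its records independently from $(\pi_i)$. It posts their covariates, their weights $1/(n_0\pi_i)$, and $\nabla\bar L^{(m)}(\hb_{t-1})$, with $O(\ell)$ bits per number.\\
Let $Q(\bb)=\sum\bar\psi(\bx_i\tr\bb)/(n_0\pi_i)$, summed over the draws of this round. Compute
\[
\hb_t=\argmin_{\bb}\big\{Q(\bb)+\langle\nabla\bar L(\hb_{t-1})-\nabla Q(\hb_{t-1}),\bb\rangle\big\}.
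\]
If there is no unique minimizer, or its norm exceeds $2\sqrt N$, set $\hb_t=\bm0$.
}
\caption{Surrogate likelihood with leverage sampling}\label{alg}
\end{algorithm}

\begin{remark}
Algorithm \ref{alg} shares some individual covariates, so it may not be permitted in practice. Its role is to show that the lower bound is sharp. The lower bound applies in particular to protocols that obey privacy restrictions.
\end{remark}

\section{Theoretical guarantees}
We consider data sets that satisfy the following conditions.

\begin{condition}\label{c1}
$\max_i\|\bx_i\|_\infty\le1$ and $\bSig\succeq I_p$.
\end{condition}
\begin{condition}[Bounded fitted risks]\label{c2}
The pooled estimator exists and $\max_i|\bx_i\tr\hb|\le1$.
\end{condition}

The matrix $\bSig$ is not divided by $N$. Condition \ref{c1} therefore allows covariates that vary mainly within a small stratum. Condition \ref{c2} excludes near separation.

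\subsection{A lower bound for all protocols}
\begin{theorem}[Lower bound]\label{thm-lower}
Let $M\ge4A+2$. There is $\Lambda=(\log p)^{C_0}$, with $C_0$ depending only on $A$, for which the following holds. Suppose that
\[
\Delta:=\frac{N}{\Lambda(\Lambda\kappa)^T}\ge p .
\]
Then for every $(T,B)$-protocol there is a data set satisfying Conditions \ref{c1} and \ref{c2} on which, with probability $1-o(1)$,
\[
\cE(\hb_T)>\Delta .
\]
Moreover, this data set has a stratum $\mathcal N$ of at least $\Delta$ records such that, with probability $1-o(1)$,
\begin{equation}\label{stratum}
\sum_{i\in\mathcal N}\{\bx_i\tr(\hb_T-\hb)\}^2\ge(1-o(1))\sum_{i\in\mathcal N}(\bx_i\tr\hb)^2>0 .
\end{equation}
\end{theorem}

By (\ref{stratum}), there can be a stratum about $\kappa^T$ times smaller than the whole sample on which the protocol approximates the pooled fit no better than the zero vector does.

\begin{remark}[Random sampling]
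A site that holds a data set can simulate any number of independent draws from it. Hence Theorem \ref{thm-lower} also applies to sites that sample from heterogeneous distributions. The excess population risk $\cE/N$, relative to the best common logistic model, is then at least $\Lambda^{-1}(\Lambda\kappa)^{-T}$ at every sample size. In our construction, one population follows a logistic model with nonzero coefficients and all other records follow the null model.
\end{remark}

\subsection{Convergence rate of Algorithm \ref{alg}}
\begin{theorem}[Upper bound]\label{thm-upper}
Assume Conditions \ref{c1} and \ref{c2}, and let $\kappa\ge C\log^2p$. For any number of sites, Algorithm \ref{alg}, stopped after at most $\lceil2A\log p\rceil$ rounds, is a $(T,B)$-protocol that satisfies, with probability at least $3/4$,
\[
\cE(\hb_T)\le N\Big(\frac{C\log p}{\kappa}\Big)^T+1 .
\]
\end{theorem}

Let $T^*$ be the least $T$ for which some $(T,B)$-protocol matches the pooled analysis with probability at least $3/4$ on every data set satisfying Conditions \ref{c1} and \ref{c2}. Substitution in the two theorems gives the following.

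\begin{corollary}[Optimal number of rounds]\label{cor}
Let $M\ge4A+2$ and $N=p^{1+a+o(1)}$ for a fixed $a>0$. The following hold for large $p$.
\begin{enumerate}
\item If $B=p^{2+c+o(1)}$, where $c>0$ is fixed and $a/c$ is not an integer, then $T^*=\lceil a/c\rceil$.
\item If $B\le p^2(\log p)^{O(1)}$, then $T^*\gtrsim\log p/\log\log p$. This order is attained when also $B\ge p^2\log^3p$.
\item If $T^*=1$, then $B\ge Np/\Lambda^2$.
\end{enumerate}
\end{corollary}

For comparison, the sites could send $\bSig$ once and then run gradient descent on $\bar L$, preconditioned by $\bSig$. This takes $O(\log p)$ rounds. By part 2, sending a Hessian or any other message of that size in every round improves this bound by at most a factor of order $\log\log p$.

\subsection{Well-conditioned designs}
The next condition excludes rare covariates. It is close to the bounded design assumption of \citet{LCD}.

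\begin{condition}[Well-conditioned design]\label{c3}
$I_p\preceq\bSig/N\preceq2I_p$ and $\max_i\|\bx_i\|_\infty\le C\sqrt{\log p}$, for a sufficiently large $C$.
\end{condition}

\begin{theorem}[Lower bound for well-conditioned designs]\label{thm-cond}
Let $M\ge4A+2$. There is $K$, depending only on $A$, such that if
\[
\Delta':=N\Lambda^{-1}(\Lambda\kappa)^{-K^T}\ge p,
\]
then for every $(T,B)$-protocol there is a data set satisfying Conditions \ref{c2} and \ref{c3} on which $\cE(\hb_T)>\Delta'$ with probability $1-o(1)$.
\end{theorem}

Thus no protocol converges faster than doubly exponentially, which is the local behavior of Newton's method. If $N\ge p^{1+a}$ and $\kappa$ is polylogarithmic, at least order $\log\log p$ rounds are needed. We do not prove a matching upper bound under Condition \ref{c3}.

The proofs are in the appendices. The coefficients are divided into levels $0,\dots,T$, and each level carries about $\kappa$ times less information than the one before. The pooled estimator satisfies approximately $\theta_t=G_t\tr\phi(\theta_{t-1})$, where $\phi$ is a known nonlinear map and $G_t$ is a random matrix slightly too large to transmit. The sites that hold $G_t$ do not learn in time which part of it matters. Consequently, each round resolves only one level.

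\section{Discussion}
We have determined, up to polylogarithmic factors, how rounds and bits limit the agreement between federated and pooled logistic regression. In the worst case, a message of $B$ bits is worth about as much as a gradient together with $B/p$ suitably sampled records. This applies to Hessians, to higher derivatives, and to every other summary.

The lower bounds use heterogeneity in the outcome model. They do not contradict the guarantees of \citet{LCD}, which assume correct specification and a good initial value. They show that some additional assumption is necessary for any guarantee with a bounded number of Hessian-sized rounds. Our results concern the unpenalized estimator with $N>p$, since for $N\le p$ a Hessian is already as large as the data. The sharp rate under Condition \ref{c3}, the case of only two sites, and the exact logarithmic factors are not settled here.

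\begin{thebibliography}{99}\small
\bibitem[Arjevani and Shamir(2015)]{AS15} Arjevani, Y. and Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}.
\bibitem[Arjevani et al.(2019)]{ASS19} Arjevani, Y., Shamir, O. and Shiff, R. (2019). Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.} 178.
\bibitem[Assadi et al.(2019)]{AKZ19} Assadi, S., Karpov, N. and Zhang, Q. (2019). Distributed and streaming linear programming in low dimensions. \emph{PODS}.
\bibitem[Braverman et al.(2016)]{Braverman16} Braverman, M., Garg, A., Ma, T., Nguyen, H. and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \emph{STOC}.
\bibitem[Dagan et al.(2019)]{Dagan19} Dagan, Y., Kur, G. and Shamir, O. (2019). Space lower bounds for linear prediction in the streaming model. \emph{COLT}.
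\bibitem[Drineas et al.(2006)]{Drineas06} Drineas, P., Mahoney, M. and Muthukrishnan, S. (2006). Sampling algorithms for $\ell_2$ regression and applications. \emph{SODA}.
\bibitem[El Karoui et al.(2013)]{ElKaroui13} El Karoui, N., Bean, D., Bickel, P., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{PNAS} 110.
\bibitem[Ghadiri et al.(2024)]{Ghadiri24} Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. and Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
\bibitem[Huggins et al.(2017)]{Huggins17} Huggins, J., Adams, R. and Broderick, T. (2017). PASS-GLM: polynomial approximate sufficient statistics for scalable Bayesian GLM inference. \emph{NeurIPS}.
\bibitem[Jordan et al.(2019)]{Jordan19} Jordan, M., Lee, J. and Yang, Y. (2019). Communication-efficient distributed statistical inference. \emph{JASA} 114.
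\bibitem[Leshno et al.(1993)]{Leshno93} Leshno, M., Lin, V., Pinkus, A. and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6.
\bibitem[Li et al.(2021)]{LCD} Li, S., Cai, T. and Duan, R. (2021). Targeting underrepresented populations in precision medicine: a federated transfer learning approach. arXiv:2108.12112.
\bibitem[Luo et al.(2022)]{Luo22} Luo, C. et al. (2022). DLMM as a lossless one-shot algorithm for collaborative multi-site distributed linear mixed models. \emph{Nat. Commun.} 13.
\bibitem[Munteanu et al.(2018)]{Munteanu18} Munteanu, A., Schwiegelshohn, C., Sohler, C. and Woodruff, D. (2018). On coresets for logistic regression. \emph{NeurIPS}.
\bibitem[Nisan and Wigderson(1993)]{NW93} Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \emph{SIAM J. Comput.} 22.
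\bibitem[Talagrand(1996)]{Tal96} Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6.
\bibitem[Tropp(2012)]{Tropp12} Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem[Wang et al.(2017)]{Wang17} Wang, J., Kolar, M., Srebro, N. and Zhang, T. (2017). Efficient distributed learning with sparsity. \emph{ICML}.
\bibitem[Wang(2026)]{Wang26} Wang, R. (2026). Hessian-similar optimization with capped participation: lower bounds and virtual masters. arXiv:2610.33835.
\bibitem[Wu et al.(2012)]{Wu12} Wu, Y., Jiang, X., Kim, J. and Ohno-Machado, L. (2012). Grid binary logistic regression (GLORE): building shared models without sharing data. \emph{JAMIA} 19.
\bibitem[Zhang(2026)]{Zhang26} Zhang, J. (2026). Enhancing federated learning methods with third-order optimization. arXiv:2611.39291.
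\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{Construction of the data}\label{appA}
The hypotheses of Theorems \ref{thm-lower} and \ref{thm-cond} imply $T\le\ell$. Let $\zeta=\ell^{-C_1}$. The constants $C$ below do not depend on $C_1$, which is chosen sufficiently large relative to them. Put
\[
k=2A+1,\qquad d=\Big\lfloor\frac p{k(T+1)}\Big\rfloor,\qquad n=\Big\lceil\frac{4kB(T+1)}{\zeta^2d}\Big\rceil .
\]
Then
\begin{equation}\label{nd}
4k\zeta^{-2}\le n/d\le C\kappa\ell^3\zeta^{-2},\qquad n\le p^{A-1+o(1)} .
\end{equation}
Let $\chi(s)=4\bar\psi(s)-2s-4\log2$. This function is even, $3/4\le\chi''\le1$, and $\chi'(s)=2\tanh(s/2)$ on $[-1,1]$.

\begin{lemma}\label{ingr}
\begin{enumerate}
\item[(a)] There is a set $\mathcal S\subset[d]^k$ of $n$ tuples with three properties. Any two tuples differ in at least two positions. Each $j\in[d]$ occurs in each position at most $2n/d$ times. For all $h_1,\dots,h_k:[d]\to[0,1]$,
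\begin{equation}\label{disc}
\Big|\frac1n\sum_{S\in\mathcal S}\prod_{q=1}^kh_q(S_q)-\prod_{q=1}^k\frac1d\sum_{j=1}^dh_q(j)\Big|\le\zeta .
\end{equation}
\item[(b)] There is an odd polynomial $f$ such that $|\E f(\rho Z)^2-1|\le C(\rho-1)^2$ for $|\rho-1|\le1/2$, where $Z\sim N(0,1)$.
\item[(c)] Let $P(v)=\prod_{q=1}^kf(v_q)$ and $D=\deg P$. There are fixed vectors $a_1,\dots,a_{r_0}\in\R^k$ and, for each $\sigma\in(0,1]$, coefficients $|c_r|\le C$ such that, whenever $\sigma\|v\|\le c$,
\[
\Big|\sum_{r}c_r\chi'(\sigma a_r\tr v)-\sigma^DP(v)\Big|\le C(\sigma\|v\|)^{D+2}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Draw the tuples independently and uniformly. The first property fails with probability at most $kn^2d^{1-k}=o(1)$, and the second with probability at most $kde^{-n/(3d)}=o(1)$. By multilinearity, it suffices to check (\ref{disc}) for indicator functions. Hoeffding's inequality bounds its failure probability by $2^{kd+1}e^{-2n\zeta^2}=o(1)$.

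(b) Gaussian integration by parts shows that the derivative of $\E f(\rho Z)^2$ at $\rho=1$ is $\E(Z^2-1)f(Z)^2$. This quadratic form is positive at $f(z)=z$ and negative at $f(z)=z1\{|z|<1\}$. Odd polynomials are dense among odd functions in $L^2((1+z^2)e^{-z^2/2}dz)$, so the form is also negative at some odd polynomial. It therefore vanishes at a nonzero odd polynomial, which we normalize by $\E f(Z)^2=1$.

(c) All odd Taylor coefficients of $\tanh$ at zero are nonzero. By inverting a Vandermonde matrix, for each odd $m\le D$ we obtain a linear combination of $\chi'(s),\chi'(2s),\dots,\chi'(Ds)$ equal to $s^m+O(|s|^{D+2})$. Since $k$ is odd, $P$ is a linear combination of powers $(a\tr v)^m$ with $m\le D$ odd. Substitute $s=\sigma a\tr v$ and multiply by $\sigma^{D-m}$.
\end{proof}

\paragraph{Coordinates and scales.} Write the coefficient vector as $\theta=(\theta_0,\dots,\theta_T)$, where level $t$ is $\theta_t=(\theta_{t,1},\dots,\theta_{t,k})\in(\R^d)^k$. For $v\in(\R^d)^k$ and $S\in\mathcal S$, let $v[S]=(v_q(S_q))_{q\le k}\in\R^k$, and define
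\[
\phi(v)=n^{-1/2}\big(P(v[S])\big)_{S\in\mathcal S}\in\R^n .
\]
Start with $\mu_0=\lfloor N/(5p)\rfloor$, $\sigma_0=\zeta$ and $w_0=\mu_0\sigma_0^2$. For $t\ge1$ put
\begin{equation}\label{sched}
\nu_t=\lfloor\zeta\mu_{t-1}d/n\rfloor,\qquad \alpha_t=\zeta\sigma_{t-1}^D/\sqrt n,\qquad w_t=\zeta\nu_t\sigma_{t-1}^{2D}.
\end{equation}
Then choose an integer $1\le\mu_t\le\mu_0$ and set $\sigma_t=(w_t/\mu_t)^{1/2}$. The choices in Appendix \ref{appD} ensure $\nu_t\ge1$, $w_t\ge1$ and $\sigma_t\le\zeta$, which we assume until then. We have $w_t\le w_{t-1}/4$ and
\begin{equation}\label{ids}
\nu_t\sigma_{t-1}^2n/d\le\zeta w_{t-1},\qquad \nu_t\alpha_t^2n=\zeta w_t,\qquad \nu_t\alpha_t\sigma_{t-1}^D\sqrt n=w_t .
\end{equation}

\paragraph{Records.} For $q\in[k]$, let $G_{0,q}\in\R^d$ and $G_{t,q}\in\R^{n\times d}$, $1\le t\le T$, have independent standard normal entries. Index the rows $g_{t,q,S}$ of $G_{t,q}$ by $\mathcal S$, and write $G_t=(G_{t,q})_q$.

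A \emph{unit} consists of two cases and two controls with the same covariate $\bx$. It contributes $\chi(\bx\tr\theta)$ to $\bar L$, up to a constant. We use two kinds of units.
\begin{itemize}
\item \emph{Anchors.} For each $(t,q)$ and $j\in[d]$, take $\mu_t$ units with linear predictor $\sigma_t\theta_{t,q}(j)$. At level $0$, change the number of cases among these $4\mu_0$ records to $2\mu_0+\lfloor\mu_0\sigma_0G_{0,q}(j)\rfloor$, truncated to $[0,4\mu_0]$.
\item \emph{Links.} For each $t\ge1$, $q\in[k]$, $S\in\mathcal S$ and $r\le r_0$, take $\nu_t$ units with linear predictor
\begin{equation}\label{link}
\sigma_{t-1}a_r\tr\theta_{t-1}[S]-\alpha_tc_r\langle g_{t,q,S},\theta_{t,q}\rangle ,
\end{equation}
where the $c_r$ are those of Lemma \ref{ingr}(c) for $\sigma=\sigma_{t-1}$.
\end{itemize}
Each of the remaining $p-kd(T+1)$ coordinates receives $\mu_0$ units whose covariate is the corresponding basis vector. These coordinates have pooled estimate zero and play no further role. There are at most $(4+C\zeta)\mu_0p\le N$ records so far. We add records with zero covariates to reach $N$.

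\paragraph{Sites.} Label $2k$ of the sites by $\{0,1\}\times[k]$. Site $(t\bmod2,q)$ receives the anchors and links with index $(t,q)$. We may give it the matrices $G_{t,q}$ themselves, since they determine its records. Choose the labels so that the leading site holds no $G_{T,q}$. The remaining records are fixed and may be placed anywhere.

\section{The pooled estimator on these data}\label{appB}
Let $F^{(t)}$ be $\bar L$ with $G_s$ replaced by zero for all $s>t$, and let $\theta^{(t)}$ be its minimizer. This minimizer depends only on $G_0,\dots,G_t$ and vanishes on levels above $t$. Set $\rho_0=1$ and $\xi_0=G_0$. Recursively write
\[
\phi(\theta^{(t)}_t)=\rho_{t+1}u_t,\quad \rho_{t+1}\ge0,\quad\|u_t\|=1,\qquad \xi_{t+1,q}=G_{t+1,q}\tr u_t ,
\]
using a fixed unit vector if $\rho_{t+1}=0$. Since $u_t$ is independent of $G_{t+1}$, every $\xi_t$ is exactly standard normal.

\begin{lemma}\label{struct}
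With probability at least $1-p^{-1/2}$, for all $s\le t\le T$,
\[
\|\theta^{(t)}_s\|_\infty\le6\ell,\quad\|\xi_s\|_\infty\le\ell,\quad \|\theta^{(t)}_s-\xi_s\|\le\zeta\ell^C\sqrt d,\quad|\rho_t-1|\le\zeta\ell^C .
\]
On the same event, Conditions \ref{c1} and \ref{c2} hold and $\hb=\theta^{(T)}$.
\end{lemma}
\begin{proof}
We work on the following event. Each matrix $G_{t,q}$ has norm at most $3\sqrt n$ and rows of norm at most $2\sqrt d$. All entries of the $G_t$ and $\xi_t$ are at most $\ell$ in absolute value. The empirical moments of each $\xi_{t,q}$, up to order $2\deg f$, are within $\zeta$ of the normal moments. We also include polynomially many inequalities of the forms $|\langle g,v\rangle|\le\ell\|v\|$ and $\|G_{t,q}\tr v\|\le2\sqrt d\|v\|$, used below only when $v$ is independent of the Gaussian factor. Gaussian tail bounds and Chebyshev's inequality give the stated probability.

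Let $\|\theta\|_w^2=\sum_tw_t\|\theta_t\|^2$, with dual norm $\|v\|_*^2=\sum_t\|v_t\|^2/w_t$. The anchors make every objective below $3/4$-strongly convex in $\|\cdot\|_w$. Thus a point whose gradient has dual norm $x$ is within $4x/3$ of the minimizer.

Write the vector of predictors (\ref{link}) at level $t$ as $U_t\theta_{t-1}-V_t\theta_t$. Lemma \ref{ingr}(a) and (\ref{ids}) give
\begin{equation}\label{UV}
\nu_t\|U_t\|^2\le C\zeta w_{t-1},\qquad\nu_t\|V_t\|^2\le C\zeta w_t .
\end{equation}
Let $e_{t,q}\in\R^n$ have entries $\sum_rc_r\chi'(\cdot)$, evaluated at (\ref{link}). The links of level $t$ contribute $-\nu_t\alpha_tG_{t,q}\tr e_{t,q}$ to the gradient in $\theta_{t,q}$. If $\|\theta_{t-1}\|_\infty\le6\ell$, then Lemma \ref{ingr}(c), (\ref{ids}) and $\chi''\le1$ give
\begin{equation}\label{force}
\nu_t\alpha_te_{t,q}=w_t\{\phi(\theta_{t-1})+r'+r''\},\quad\|r'\|\le\zeta\ell^C,\quad\|r''\|\le C\zeta\|\theta_t\|/\sqrt n ,
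\end{equation}
where $r'$ depends only on $\theta_{t-1}$. We now argue by induction on $t$.

\emph{Step 1: Euclidean error.} Suppose that $\rho_t\le2$ and, if $t\ge1$, that $\|\theta^{(t-1)}_{t-1}\|_\infty\le6\ell$. Let $\theta^\circ$ equal $\theta^{(t-1)}$ below level $t$, equal $\rho_t\xi_t$ at level $t$, and vanish above it. The gradient of $F^{(t)}$ at $\theta^\circ$ vanishes outside levels $t-1$ and $t$. At level $t-1$, comparison with $\nabla F^{(t-1)}(\theta^{(t-1)})=0$ bounds its norm by
\[
\nu_t\|U_t\|\|V_t\|\|\theta^\circ_t\|\le C\zeta(w_{t-1}w_td)^{1/2}.
\]
At level $t$ there are three contributions, each given up to an error of norm $\zeta\ell^Cw_t\sqrt d$. The anchors give $w_t\theta_t^\circ$, because $\chi'(s)=s+O(|s|^3)$. The links of level $t+1$ give zero, by (\ref{UV}). The links of level $t$ give $-w_t\theta_t^\circ$, by (\ref{force}) and the independence of $r'$ and $G_t$; for $t=0$ the changed labels give this term. Hence
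\[
\|\theta^{(t)}-\theta^\circ\|_w\le\zeta\ell^C(w_td)^{1/2}.
\]
Summing over the stages so far, and using $w_t\le w_{t-1}/4$, yields
\begin{equation}\label{l2}
\|\theta^{(t)}_s-\rho_s\xi_s\|\le2\zeta\ell^C\sqrt d\qquad(s\le t).
\end{equation}
The constant does not depend on $t$.

\emph{Step 2: stability of the norm.} Suppose that $|\rho_s-1|\le1/2$ and that $v=\theta_s^{(t)}$ satisfies $\|v\|_\infty\le6\ell$. By (\ref{disc}), then (\ref{l2}) and the moment bounds,
\[
\|\phi(v)\|^2=\prod_q\frac1d\sum_jf(v_q(j))^2+O(\zeta\ell^C)=\{\E f(\rho_sZ)^2\}^k+O(\zeta\ell^C).
\]
Lemma \ref{ingr}(b) therefore gives
\begin{equation}\label{norm}
\big|\|\phi(v)\|-1\big|\le C(\rho_s-1)^2+\zeta\ell^C .
\end{equation}
With $s=t$, this carries the bound $|\rho_t-1|\le2\zeta\ell^C$ over to $\rho_{t+1}$, with the same constant. It remains to prove the sup-norm bound for $\theta=\theta^{(t)}$.

\emph{Step 3: leaving out a row.} Fix $1\le s\le t$ and a row $g$ of $G_{s,q}$. Put $z=\alpha_s|\langle g,\theta_{s,q}\rangle|$ and $m=\sigma_{s-1}(1+\|\theta_{s-1}\|_\infty)$. Let $\theta^-$ minimize $F^{(t)}$ with $g$ replaced by zero, so that $\theta^-$ is independent of $g$. The gradient of this modified objective at $\theta$ has norm at most $C\nu_s\sigma_{s-1}z$ at level $s-1$, at most $C\nu_s\alpha_s\sqrt d(m+z)$ at level $s$, and zero elsewhere. By (\ref{ids}),
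\[
\|\theta-\theta^-\|_w\le C(\zeta\nu_sd/n)^{1/2}(m+z),\qquad\alpha_s\sqrt d\,\|\theta_s-\theta_s^-\|\le C\zeta(m+z).
\]
Since $\|\theta_s\|\le C\sqrt d$ by (\ref{l2}),
\[
z\le\alpha_s\ell\|\theta_s^-\|+2\alpha_s\sqrt d\,\|\theta_s-\theta_s^-\|\le C\alpha_s\ell\sqrt d+C\zeta(m+z).
\]
Thus $z\le m$. Every link predictor of level $s$ is therefore at most
\begin{equation}\label{pred}
C\sigma_{s-1}(1+\|\theta_{s-1}\|_\infty)
\end{equation}
in absolute value. This also holds for $s=t+1$, where $G_s$ has been set to zero.

\emph{Step 4: leaving out a column.} We bound $\|\theta_s\|_\infty$ for $s=0,\dots,t$ in turn. Let $x=\theta_{s,q}(j)$ be a coordinate of largest absolute value. For $s\ge1$, let $g$ be column $j$ of $G_{s,q}$, let $e=e_{s,q}$, and put $Y=\nu_s\alpha_s\langle g,e\rangle$. Let $\theta^-$ and $e^-$ be the minimizer and the corresponding vector when $g$ is replaced by zero. Both are independent of $g$.

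At $\theta$, this replacement changes the vector of link predictors by at most $C\alpha_s\sqrt n|x|$ in norm. By (\ref{ids}) and (\ref{UV}),
\[
\|\theta-\theta^-\|_w\le C\big(|Y|/\sqrt{w_s}+\zeta\sqrt{w_s}|x|\big),\qquad
\|e-e^-\|\le C\alpha_s\sqrt n|x|+C(\zeta/\nu_s)^{1/2}\|\theta-\theta^-\|_w .
\]
It follows that $\nu_s\alpha_s\sqrt n\|e-e^-\|\le C\zeta(|Y|+w_s|x|)$. Using $|\langle g,e^-\rangle|\le\ell\|e^-\|$, we obtain
\[
|Y|\le\ell\nu_s\alpha_s\|e\|+C\zeta(|Y|+w_s|x|).
\]
The sup-norm bound at level $s-1$, together with (\ref{norm}) and (\ref{force}), gives $\nu_s\alpha_s\|e\|\le3w_s$. Hence
\[
|Y|\le4\ell w_s+C\zeta w_s|x| .
\]
For $s=0$ the same bound holds when $-Y$ denotes the contribution of the changed labels to the derivative in $x$.

The derivative of $F^{(t)}$ in $x$ is zero. The anchors contribute at least $\frac34w_s|x|$ in absolute value. By (\ref{pred}), Lemma \ref{ingr}(a) and (\ref{ids}), the links of level $s+1$ contribute at most $C\zeta w_s(1+|x|)$. Therefore $\frac34|x|\le4\ell+C\zeta(1+|x|)$, and $|x|\le6\ell$. This completes the induction.

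Finally, all linear predictors at $\theta^{(T)}$ are at most $C\zeta\ell<1$ in absolute value. Thus $\nabla L=\nabla\bar L=0$ there, and $\hb=\theta^{(T)}$. All covariates lie in $[-1,1]$, and the anchors give $\bSig\succeq I_p$ because $w_t\ge1$.
\end{proof}

\section{Each round resolves only one level}\label{appC}
Fix the randomness of the protocol. Let $\cF_t$ be generated by the first $t$ rounds of messages and by $G_0,\dots,G_{t-1}$. The inputs that produce a given sequence of messages form a product set. Hence \emph{the inputs of the sites are independent given $\cF_t$}. In particular, $\xi_{t,1},\dots,\xi_{t,k}$ are independent given $\cF_t$.

Let $W_2$ denote the quadratic Wasserstein distance. We use the inequality of \citet{Tal96}: if $\gamma$ is the standard Gaussian law on a Euclidean space, then $W_2^2(\lambda,\gamma)\le2\,\mathrm{KL}(\lambda\|\gamma)$ for every law $\lambda$. Put $\delta=\zeta^{1/4}$ and define the $\cF_t$-measurable event
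\[
\cG_t=\Big\{W_2^2\big(\mathrm{Law}(\xi_{t,q}\mid\cF_t),N(0,I_d)\big)\le\delta d\ \text{ for all }q\in[k]\Big\}.
\]

\begin{lemma}\label{comm}
$\P(\cG_T)=1-o(1)$, uniformly over $(T,B)$-protocols.
\end{lemma}
\begin{proof}
The event $\cG_0$ always holds. Fix $t<T$ and write $u=u_t$. Let $\Pi$ be the projection onto the eigenvectors of $\E(uu\tr\mid\cF_t)$ whose eigenvalues exceed $1/(\zeta n)$. This matrix has trace one, so $\Pi$ has rank at most $\zeta n$.

\emph{Step 1: little of $u$ lies in the predictable subspace.} We claim that
\begin{equation}\label{spread}
\epsilon:=\E(\|\Pi u\|^2;\cG_t)\le\ell^C(\delta^2+\zeta).
\end{equation}
Let $\bar f$ be $f$ with its argument clipped to $[-6\ell,6\ell]$, and define $\bar\phi$ using $\bar f$ in place of $f$. The function $\bar f$ is odd, and its sup-norm and Lipschitz constant are at most $\ell^C$. By Lemma \ref{ingr}(a), $\bar\phi$ has Lipschitz constant at most $\ell^C/\sqrt d$, and $\|\bar\phi\|\le\ell^C$ everywhere. Lemma \ref{struct} thus gives
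\begin{equation}\label{ubar}
\E\|u-\bar\phi(\xi_t)\|^2\le\zeta\ell^C .
\end{equation}

Condition on $\cF_t$, on the event $\cG_t$. Couple each $\xi_{t,q}$ optimally with a standard normal vector $\eta_q$, independently over $q$. Applying $\bar f$ entrywise, put $h_q=\bar f(\eta_q)$ and $h_q'=\bar f(\xi_{t,q})-h_q$. Then $\E\|h'_q\|^2\le\ell^C\delta d$. Expand
\[
\bar\phi(\xi_t)_S=n^{-1/2}\prod_{q=1}^k\{h_q(S_q)+h_q'(S_q)\}
\]
into $2^k$ vectors.

Consider first a vector with at most one primed factor. Two distinct tuples differ in some unprimed position $q$. The entries of $h_q$ are independent and centered, and are independent of the factors in other positions. The second moment matrix of this vector is therefore diagonal, with entries at most $\ell^C/n$. Its projection by $\Pi$ has expected squared norm at most $\ell^C\zeta$.

Now consider a vector with primed factors in two positions $q\ne q'$. By (\ref{disc}), its squared norm is at most
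\[
\ell^C\big(\|h_q'\|^2\|h_{q'}'\|^2/d^2+\zeta\big).
\]
By independence, the expectation is at most $\ell^C(\delta^2+\zeta)$. Together with (\ref{ubar}), this proves (\ref{spread}).

\emph{Step 2: the next level remains hidden.} Fix $q$, and write $G=G_{t+1,q}$ and $\xi=G\tr u$. Let $\cF_t^+$ be generated by $\cF_t$ and the message that the holder of $G$ sends in round $t+1$. The matrix $G$ is independent of $G_0,\dots,G_{t-1}$, and only $2k$ sites have random inputs. The mutual information therefore satisfies $I(G;\cF_t^+)\le2kBT$.

Apply Talagrand's inequality to the conditional law of $(I-\Pi)G$ given $(\cF_t^+,\Pi G)$. By the chain rule for relative entropy, we obtain a matrix $G'$ whose columns are, conditionally on $(\cF_t^+,\Pi G)$, independent standard Gaussian vectors in $\ker\Pi$, and such that
\[
\E\|(I-\Pi)G-G'\|_F^2\le4kBT .
\]
We construct $G'$ from $(\cF_t^+,G)$ and fresh randomness. Given $\cF_t$, the vector $u$, the matrices $G_t$, and all other messages of round $t+1$ are functions of the inputs of other sites. They are thus independent of $G$, $G'$ and the message of the holder of $G$.

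Let $s=\|(I-\Pi)u\|$, and decompose
\[
\xi=a+s\eta+z,\qquad a=G\tr\Pi u,\qquad s\eta=G'^{\intercal}u,\qquad z=\{(I-\Pi)G-G'\}\tr u .
\]
By the independence just noted, $\eta$ is standard normal given $(\cF_{t+1},\Pi G)$; if $s=0$, draw it afresh. These conditioning variables determine $a$ and $s$. The same independence and the definition of $\Pi$ give
\[
\E\|z\|^2\le\frac{4kBT}{\zeta n}\le\zeta d .
\]
To bound $a$, recall that $\xi$ is unconditionally standard normal, so that $\mathrm{Var}(\|\xi\|^2)=2d$. By the Cauchy--Schwarz inequality,
\[
\E(\|a\|^2+s^2d;\cG_t)=\E(\|\xi-z\|^2;\cG_t)\le d\,\P(\cG_t)+\sqrt{2d}+3\sqrt\zeta\,d .
\]
Since $1-s^2=\|\Pi u\|^2$, this gives $\E(\|a\|^2;\cG_t)\le(\epsilon+4\sqrt\zeta)d$. Also $(1-s)^2\le1-s^2$. Therefore
\[
\E(\|\xi-\eta\|^2;\cG_t)\le C(\epsilon+\sqrt\zeta)d\le\ell^C\delta^2d .
\]
Given $\cF_{t+1}$, the pair $(\xi,\eta)$ couples the law of $\xi$ with $N(0,I_d)$. Markov's inequality and a union bound over $q$ give $\P(\cG_t\setminus\cG_{t+1})\le\ell^C\delta$. The sum over $t<T\le\ell$ is $o(1)$ when $C_1$ is large.
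\end{proof}

\section{Proofs of the theorems}\label{appD}
\begin{proof}[Proof of Theorem \ref{thm-lower}]
We first derive a bound for any admissible choice of the $\mu_t$. Let $v\in\R^{kd}$ be level $T$ of the protocol's output. The leading site holds no $G_{T,q}$, so $v$ is independent of $\xi_T$ given $\cF_T$. By Lemmas \ref{struct} and \ref{comm}, there is a standard normal vector $\eta\in\R^{kd}$, independent of $v$, such that $\|\theta^{(T)}_T-\eta\|^2=o(d)$ with probability $1-o(1)$.

Given $v$, the events $|v_j-\eta_j|\ge1/2$ are independent and each has probability at least $0.6$. With probability $1-o(1)$, at least a third of the coordinates of $v$ therefore differ from those of $\theta^{(T)}_T$ by at least $1/4$.

Since $\nabla L(\hb)=0$, the excess loss is a sum over records of the nonnegative terms $\psi(s+x)-\psi(s)-\psi'(s)x$, where $s=\bx_i\tr\hb$ and $x=\bx_i\tr(\hb_T-\hb)$. For $|s|\le1$, such a term is at least $c\min(x^2,1)$. Retaining only the anchors of level $T$, we obtain
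\begin{equation}\label{gap}
\cE(\hb_T)\ge c\,w_Td
\end{equation}
with probability $1-o(1)$. Next, $\|v-\eta\|$ is at least the distance from $\eta$ to the span of $v$, whose square is $(1+o(1))kd$ with probability $1-o(1)$. This proves (\ref{stratum}), with $\mathcal N$ the anchors of level $T$. There are $4k\mu_Td\ge w_Td$ such records. Averaging over the randomness of the protocol and over $G$, we find one data set satisfying Conditions \ref{c1} and \ref{c2} on which both conclusions hold with probability $1-o(1)$.

Now choose $\mu_t=\lceil w_t/\zeta^2\rceil$. As long as $w_t\ge1$, we have $\zeta/2\le\sigma_t\le\zeta$. Take $C_0$ sufficiently large relative to $C_1$ and $D$. The hypothesis $\Delta\ge p$ gives $w_0(\Lambda\kappa)^{-T}\ge1$. By (\ref{nd}), (\ref{sched}) and induction, for all $1\le t\le T$ we have $\zeta\mu_{t-1}d/n\ge1$ and
\[
w_t\ge\frac{\zeta^2d}{2n}\,\sigma_{t-1}^{2D-2}\,w_{t-1}\ge\frac{w_0}{(\Lambda\kappa)^t}\ge1 .
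\]
The choice is thus admissible. Finally $w_0d\ge cN\zeta^2/\ell$, so the right side of (\ref{gap}) exceeds $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-cond}]
Choose $\mu_t=\mu_0$ for all $t$, and let $K=D+1$. The hypothesis gives $\zeta\mu_0d/n\ge1$. By (\ref{nd}) and (\ref{sched}), the $\sigma_t$ decrease and
\[
\sigma_t^2\ge\sigma_{t-1}^{2D}/(\Lambda\kappa),\qquad\text{so that}\qquad\sigma_t^2\ge(\Lambda\kappa)^{-K^t}.
\]
Hence $w_t\ge1$ for all $t\le T$, and the right side of (\ref{gap}) exceeds $\Delta'$.

It remains to change coordinates. Let $W$ be diagonal, with entries $w_t$ on level $t$ and $\mu_0$ on the unused coordinates. Replace each $\bx_i$ by $(N/4)^{1/2}OW^{-1/2}\bx_i$, where $O$ is an independent uniformly distributed orthogonal matrix known to all sites. This invertible map preserves fitted values and excess losses, so the lower bound still applies.

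The anchors and the units on unused coordinates contribute exactly $I_p$ to the new $\bSig/N$. By (\ref{UV}), the links add at most $C\zeta I_p$. By (\ref{sched}) and (\ref{ids}), the squared norm of a transformed link covariate is at most
\[
CN\Big(\frac{\sigma_{t-1}^2}{w_{t-1}}+\frac{\alpha_t^2d}{w_t}\Big)\le\frac{CN}{\mu_0}\le Cp .
\]
The same bound holds for all other covariates. Concentration on the sphere and a union bound show that all rotated entries are at most $C\sqrt\ell$ in absolute value, with probability $1-o(1)$. Thus Condition \ref{c3} holds, and we average as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
Write $\|v\|_{\bSig}^2=v\tr\bSig v$. By Conditions \ref{c1} and \ref{c2}, $\nabla\bar L(\hb)=0$ and $\|\hb\|\le\|\hb\|_{\bSig}\le\sqrt N$. In particular, resetting an iterate of norm above $2\sqrt N$ to zero cannot increase its error in $\|\cdot\|_{\bSig}$.

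A local leverage score is at least the corresponding pooled score, and the local scores sum to at most $p$. Thus $\bx_i\tr\bSig^{-1}\bx_i\le2p\pi_i$. The matrix Chernoff inequality \citep{Tropp12} states that a sum of independent positive semidefinite $p\times p$ matrices with norms at most $R$ and total mean $I_p$ has an eigenvalue below $1/2$ with probability at most $pe^{-1/(8R)}$. We apply it with $R=2p/n_0$, where $n_0\ge32p\ell$. With probability $1-o(1)$, the weighted Gram matrix of the sample is at least $\bSig/2$ in each of the $O(\ell)$ rounds. Let $\Omega_t$ be the event that this holds in the first $t$ rounds. On $\Omega_t$, the surrogate of round $t$ is $c$-strongly convex in $\|\cdot\|_{\bSig}$.

Ignoring rounding, the gradient of the surrogate at $\hb$ is
\[
\bm g=\{\nabla Q(\hb)-\nabla Q(\hb_{t-1})\}-\{\nabla\bar L(\hb)-\nabla\bar L(\hb_{t-1})\}.
\]
Given the past, this is a sum of independent centered vectors, so
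\[
\E(\bm g\tr\bSig^{-1}\bm g\mid\text{past})\le\sum_i\frac{\bx_i\tr\bSig^{-1}\bx_i}{n_0\pi_i}\{\bx_i\tr(\hb_{t-1}-\hb)\}^2\le\frac{2p}{n_0}\|\hb_{t-1}-\hb\|_{\bSig}^2 .
\]
All iterates and transmitted numbers are polynomially bounded in $p$. With $O(\ell)$ bits per number, rounding changes $\bm g$ and the sampled Gram matrix by at most $1/p$, and each message has at most $B$ bits. Therefore $x_t=\E(\|\hb_t-\hb\|_{\bSig}^2;\Omega_t)$ satisfies
\[
x_0\le N,\qquad x_t\le(C\ell/\kappa)\,x_{t-1}+Cp^{-2}.
\]
Since $\psi''\le1/4$, we have $\cE(\bb)\le\|\bb-\hb\|_{\bSig}^2/8$, and Markov's inequality gives the claim. After $\lceil2A\ell\rceil$ rounds $x_t=o(1)$, so further rounds are unnecessary.
\end{proof}

\end{document}
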